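# Choosing a Source in Hypothesis Transfer Learning: A Trichotomy of Transformation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Hypothesis Transfer Learning (HTL) via transformation functions, the target regression function is modeled as $G(f^{so}(x),w(x))$ with a smooth auxiliary function $w$. If $w$ is $\beta$-Hölder in dimension $d$, training to excess risk $\varepsilon^2$ uses $\varepsilon^{-2-d/\beta}$ target labels, whatever $G$ is. We ask how many labels are needed to decide, before training, which of several black-box source hypotheses to use. We answer this for every smooth nondegenerate $G$, with matching upper and lower bounds. Only three rates occur. Offset and scale transformations need $\varepsilon^{-2}$ labels in every dimension. The other transformations that are additive after a change of coordinates need $\varepsilon^{-2}+\varepsilon^{-1-d/(4\beta)}$. All remaining transformations need $\varepsilon^{-2-d/(2\beta)}$. Choosing is therefore always polynomially cheaper than training, and only offset and scale escape the curse of dimensionality. Our procedures use unlabeled target data, and we prove that for $d>2\beta$ the first two rates are unattainable without such data.

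## 1 Introduction

A learner with few target labels often has many pretrained hypotheses to choose from. Consider predicting a subject's reaction time from fMRI images, given a library of predictors fitted on other subjects. A short pilot study is affordable now, and a long labeling campaign may follow. The learner would like the pilot to reveal which predictor will be worth using once the campaign is over. This need not be the predictor that does best when trained on the pilot.

Du, Koushik, Singh and Póczos (2017) describe transfer by a *transformation function* $G$, writing $f^{ta}(x)=G(f^{so}(x),w(x))$. Transfer helps when the auxiliary function $w$ is smoother than $f^{ta}$. To choose among candidates, they train every candidate on the full target sample and then validate. They ask how the form of $G$ matters, and they leave lower bounds and the use of unlabeled target data open.

In this paper we determine how many labels the choice itself requires. Let $m=\varepsilon^{-2-d/\beta}$ be the training budget that gives excess risk $\varepsilon^2$. For a fixed number of candidates, with unlabeled data available, the minimax number of labels is as follows.

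| Type | Transformation | Labels needed to choose | For $\beta=1$, $d=8$ |
|---|---|---|---|
| I | offset or scale | $\varepsilon^{-2}$ | $m^{0.2}$ |
| II | any other $\varphi(u(a)+v(b))$ | $\varepsilon^{-2}+\varepsilon^{-1-d/(4\beta)}$ | $m^{0.3}$ |
| III | everything else | $\varepsilon^{-2-d/(2\beta)}$ | $m^{0.6}$ |

The type can be read off from two differential identities. One of them is the classical criterion for a planar web to be flat. To our knowledge this is the first minimax characterization of this selection problem, and it separates transformations that have the same training rate.

Section 2 defines the problem and reviews earlier work. Section 3 introduces the three types and a meta algorithm. Section 4 states the bounds, and Section 5 applies them to the choice of a transformation. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

Target samples $(X,Y)$ are i.i.d., with $X\sim Q$ on $[0,1]^d$ and $|Y|\le1$. The regression function $f=f^{ta}$ takes values in a compact interval $J\subset(-1,1)$. We are given $M\ge2$ source hypotheses $f_1,\dots,f_M$. These are arbitrary measurable functions with values in a compact interval $A$. Both intervals have nonempty interior. Norms and inner products are taken under $Q$, and $\operatorname{dist}$ is the $L_2$ distance. The excess risk of a predictor $g$ is $\|g-f\|_2^2$.

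Let $H(a,\cdot)$ be the inverse of $G(a,\cdot)$. The auxiliary function of candidate $j$ is
$$w_j(x)=H(f_j(x),f(x)).$$

**Assumption 1.** $H$ is $C^\infty$ on $A\times J$, and its partial derivatives $H_a$ and $H_y$ do not vanish there.

After a change of sign, $H_y>0$. We extend $H(a,\cdot)$ to an increasing bijection of $\mathbb R$, bi-Lipschitz uniformly in $a$, and let $G(a,\cdot)$ be its inverse. This affects $G$ only where its value lies outside $J$.

Fix $\beta>0$. Let $W$ be the ball of radius $\lambda>\max_{A\times J}|H|$ in the Hölder space $C^\beta([0,1]^d)$. For integer $\beta$ this means that the derivatives of order $\beta-1$ are Lipschitz. The ball $W$ is convex, symmetric and compact in the supremum norm.

### 2.2 Piecewise Polynomial Smoothing

Fix a dyadic bandwidth $h\le1$ and put
$$\varepsilon=h^\beta,\qquad K=h^{-d},\qquad m=K/\varepsilon^2 .$$
For dyadic $t\in[h,1]$, let $S_t$ be the space of functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $t$. Let $\Pi_t$ be the orthogonal projection onto $S_t$, let $\pi_t(x,x')$ be its kernel, and write $\Pi_t^\perp=1-\Pi_t$.

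**Assumption 2.** For every dyadic cube $I$ of side $t\ge h$ and every polynomial $p$ of degree less than $\beta$,
$$Q(I)\ge qt^d,\qquad \int_Ip^2\,dQ\ge q\,Q(I)\sup_Ip^2 .$$

This holds for some $q>0$ whenever $Q$ has a density bounded above and away from zero. We fix $q$ small enough to include the uniform law. The notation $\lesssim$ hides constants depending on $G,A,J,\beta,\lambda,d,q$.

To *fit candidate $j$ at bandwidth $t$* from $n$ samples, find $\tilde b\in S_t$ with
$$\Pi_t\,G(f_j,\tilde b)=\hat y,\qquad \hat y(x)=\frac1n\sum_{i=1}^nY_i\,\pi_t(x,X_i).\tag{1}$$
There is a unique solution, because (1) is the first-order condition of the strongly convex function
$$b\mapsto\int\!\!\int_0^{b(x)}G(f_j(x),s)\,ds\,dQ(x)-\langle\hat y,b\rangle .$$
This is a matching loss in the sense of Auer, Herbster and Warmuth (1995). Let $B=\max_{A\times J}|H|/q$. Obtain $\hat b_j$ by setting $\tilde b$ to zero on each cube where its supremum norm exceeds $2B$. The fit is $g_j=G(f_j,\hat b_j)$.

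The value of candidate $j$ at budget $m$ is governed by
$$\Delta_j=\operatorname{dist}(w_j,S_h).$$

**Proposition 1.** *The fit at bandwidth $h$ from $\lceil m\rceil$ labels has expected excess risk $\lesssim\Delta_j^2+\varepsilon^2$. Every predictor $G(f_j,b)$ with $b\in S_h$ has excess risk $\gtrsim\Delta_j^2$.*

A *selector* sees the hypotheses, the law $Q$ and some labeled target samples, and returns an index $\hat\jmath$. Section 4.4 replaces $Q$ by an unlabeled sample. The selector *succeeds with factor $\kappa$* if
$$\Delta_{\hat\jmath}\le\kappa\eta,\qquad\text{where }\ \eta=\varepsilon+\min_j\operatorname{dist}(w_j,W).\tag{2}$$
The *label complexity* $N_G(h,M,\kappa)$ is the least number of labels with which some selector succeeds with probability at least $3/4$ on every instance.

To interpret (2), suppose $f=G(f^{so},w)$ for an $A$-valued source function $f^{so}$ and some $w\in W$. Then $\eta\lesssim\varepsilon+\min_j\|f_j-f^{so}\|_2$. By Proposition 1, training a successfully chosen candidate on $m$ fresh labels gives expected excess risk of order at most
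$$m^{-2\beta/(2\beta+d)}+\min_j\|f_j-f^{so}\|_2^2 .$$

### 2.3 Related work

Kuzborskij and Orabona (2013) analyzed HTL through stability. Cai and Pu (2024) and Lin and Reimherr (2024) obtained minimax prediction rates for offset-type transfer. Minami et al. (2023) singled out the transformations that are affine in $b$ by an unbiasedness requirement. Our classification is different: their class contains transformations of both Type I and Type III. Hanneke, Kpotufe and Mahdaviyeh (2023) study model selection under transfer, measured by the risk attained with the data in hand. Choosing a pretrained model without fine-tuning has been studied empirically (Renggli et al., 2020; Bolya, Mittapalli and Hoffman, 2021).

The closest theory concerns estimating how well a model can fit from too few samples to fit it. Dicker (2014) and Kong and Valiant (2018) do this for $K$-dimensional linear models with known covariance from about $\sqrt K$ samples. Foster, Krishnamurthy and Luo (2019) estimate differences of approximation errors in this way. When $G$ is affine in $b$, our Theorem 2 is essentially their rate. Here that rate is extended to nonlinear $G$, and we identify exactly when it can be beaten and by how much. Blum and Hu (2018) obtain savings by choosing which points to label, whereas our labels are passive.

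The proofs use several known ideas:

- pairwise tests between convex sets (Goldenshluger, Juditsky and Nemirovski, 2015) and Scheffé-type comparisons (Devroye and Lugosi, 2001);
- higher-order estimation of integral functionals (Birgé and Massart, 1995; Robins et al., 2008), including the use of several resolutions for a cubic term (Kerkyacharian and Picard, 1996);
- random-sign mixtures (Ingster and Suslina, 2003) and joint perturbation of the design and the regression function (Robins et al., 2009; Gao and Han, 2020).

## 3 Three Types of Transformation Functions

Call $G$ *additive* if
$$\partial_a\partial_y\log|H_a/H_y|=0\quad\text{on }A\times J.\tag{3}$$
The following fact is classical in web geometry (Blaschke and Bol, 1938).

**Lemma 1.** *$G$ is additive if and only if $H(a,y)=V(\chi(y)-u(a))$ for smooth functions $V,\chi,u$ with nonvanishing derivatives. The function $\chi$ is unique up to affine maps.*

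In this case $G(a,b)=\varphi(u(a)+v(b))$, with $\varphi=\chi^{-1}$ and $v=V^{-1}$.

**Definition.** $G$ has **Type I** if it is additive and $(1/\chi')''\equiv0$. It has **Type II** if it is additive and not of Type I. Otherwise it has **Type III**.

Solving $(1/\chi')''=0$ gives $\chi(y)=y$ or $\chi(y)=\log|y-c|$ with $c\notin J$, up to affine maps. So Type I consists of $u(a)+v(b)$ and $c\pm e^{u(a)}e^{v(b)}$. These are the offset and scale transformations, up to relabeling the arguments and shifting the output.

**Example: Log-Odds Transfer.** Adding $b$ to the log-odds of $a$ gives $1/\chi'(y)=y(1-y)$. This is Type II.

**Example: Power Transfer.** For $G(a,b)=a^b$ with $A,J\subset(0,1)$, we have $1/\chi'(y)=-y\log y$. This is Type II.

**Example: Weighted Offset.** Let $G(a,b)=a+a^2b$ on a rectangle where $a>0$ and $a\ne2y$. The left side of (3) equals $2/(a-2y)^2$. This is Type III, although $G$ is affine in $b$.

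### 3.1 A Meta Algorithm

Each candidate defines a surface $\{G(f_j,w):w\text{ smooth}\}$ in $L_2(Q)$. The selector must find a surface that passes close to $f$.

- In Type I the surfaces are parallel and convex. Two of them either nearly coincide or are separated by a hyperplane, so a linear statistic suffices.
- In Type II they are parallel but curved. Fluctuations of $w$ of size $\sqrt\varepsilon$ can imitate a displacement of size $\varepsilon$, so they must be measured.
- In Type III two surfaces can cross. Near the crossing, the selector must detect fluctuations of size $\varepsilon$.

**Algorithm 1** (each step uses fresh labels).

1. For Types II and III, fit every candidate at a bandwidth much coarser than $h$.
2. For Types II and III, compare these fits in $L_8$ and $L_4$, respectively.
3. For each ordered pair $(j,k)$, estimate a contrast that is small if $j$ is the best candidate, and large if $k$ is the best candidate and $j$ is poor.
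4. Score each $j$ by its largest contrast, adding the score from Step 2 in Type II. Return the candidate with the smallest score.

The contrasts are given in Appendices A.3 and A.4.

## 4 Label Complexity Analyses

Our main result is the following.

**Theorem 1.** *Let $G$ satisfy Assumption 1, and put*
$$\Gamma=\begin{cases}0&\text{for Type I},\\ \varepsilon^{-1-d/(4\beta)}&\text{for Type II},\\ \varepsilon^{-2-d/(2\beta)}&\text{for Type III}.\end{cases}$$
*For every sufficiently large constant $\kappa$ there are $c,C,h_0>0$ such that, for all dyadic $h\le h_0$ and all $M\ge2$,*
$$c\,(\varepsilon^{-2}\log M+\Gamma)\ \le\ N_G(h,M,\kappa)\ \le\ C\,(\varepsilon^{-2}+\Gamma)\log M .$$

The bounds match up to constants for fixed $M$, and for all $M$ in Type I. If $d>4\beta$, the three rates are polynomially different, and the parametric rate $\varepsilon^{-2}$ characterizes offset and scale. Theorem 1 follows from the next three theorems.

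### 4.1 Arbitrary Transformations

**Theorem 2.** *With $O(\varepsilon^{-2-d/(2\beta)}\log M)$ labels, a selector achieves $\Delta_{\hat\jmath}\lesssim\eta$ with probability at least $0.97$. This remains true if each candidate has its own transformation $G_j$, with the bounds in Assumption 1 uniform in $j$.*

**Remark.** The proof does not use $H_a\neq0$. The non-transfer function $G(a,b)=b$ may therefore be included as a guard against negative transfer.

### 4.2 Additive Transformations

**Theorem 3.** *A selector achieves $\Delta_{\hat\jmath}\lesssim\eta$ with probability at least $0.97$ from $O(\varepsilon^{-2}\log M)$ labels in Type I, and from $O((\varepsilon^{-2}+\varepsilon^{-1-d/(4\beta)})\log M)$ labels in Type II.*

The difficulty in Type II is that higher-order estimators are accurate only for smooth functions, while the auxiliary function of a poor candidate is rough. We show that their bias is at most half of the roughness to be detected, up to a term that Step 2 controls.

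### 4.3 Lower Bounds

**Theorem 4.** *Fix $\kappa\ge1$ and $0\le\alpha<\beta/2$, and let $h$ be small enough. Even if $Q$ is uniform and some $w_j$ belongs to $W$, success with probability $3/4$ requires at least*

*(a) $c\,\varepsilon^{-2}\log M$ labels for every $G$;*

*(b) $c\,\varepsilon^{-(1-\alpha/\beta)(1+d/(4\beta))}$ labels in Type II;*

*(c) $c\,\varepsilon^{-(1-\alpha/\beta)(2+d/(2\beta))}$ labels in Type III.*

*Parts (b) and (c) hold with two source hypotheses whose $C^\alpha$ norms are bounded by a constant.*

Theorem 1 uses $\alpha=0$. For $d>4\beta$ and small $\alpha>0$, Theorem 4 shows that the three types remain polynomially separated for Hölder sources.

### 4.4 Unlabeled Data

**Theorem 5.** *Suppose $Q$ is unknown.*

*(a) Theorems 2 and 3 hold with probability at least $0.9$ and larger constants, given $C(N^2+K\varepsilon^{-4}\log(KM))$ unlabeled samples. Here $N$ is the number of labels used.*

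*(b) Suppose there are no unlabeled samples and $Q$ is only known to have a density in $[1/2,3/2]$. For every $G$, every fixed $\kappa$ and all small $h$, success with probability $3/4$ requires $c\,\varepsilon^{-1-d/(2\beta)}$ labels.*

So for $d>2\beta$, unlabeled data reduce the label complexity of every additive transformation by a polynomial factor.

## 5 Finding the Best Transformation Function

The experiments of Du et al. use one source hypothesis and two families of transformations, $sa+b$ and $(a+s)b$, with a tuning parameter $s$. They propose validation both for tuning $s$ and for choosing the family. These two tasks have different label complexities.

**Corollary 1.** *Let $A=J\subset(0,1)$, and fix a sufficiently large $\kappa$.*

*(a) Choosing among $M$ bounded values of $s$ within either family takes $O(\varepsilon^{-2}\log M)$ labels. For the second family we require $a+s$ to be positive and bounded away from zero.*

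*(b) Choosing between the two transformations $a+b$ and $ab$ takes $\Theta(\varepsilon^{-2-d/(2\beta)})$ labels.*

**Remark.** The logarithmic bound in Theorem 4 of Du et al. counts only the validation labels, after every candidate has been trained. Corollary 1 counts all labels.

## 6 Conclusion and Future Works

The number of labels needed to choose a source is determined by whether the transformation is additive and, if so, whether it is an offset or a scale.

Three questions remain. Our bounds for Types II and III differ by up to a factor $\log M$. For sources of Hölder smoothness $\alpha>0$, we prove a separation but not the exact exponents. Finally, we treat scalar auxiliary functions only. For vector-valued ones, it is natural to ask whether Lie's classification of group actions on the line takes the place of (3).

## References

- P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.
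- L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23, 1995.
- W. Blaschke, G. Bol. *Geometrie der Gewebe*. Springer, 1938.
- A. Blum, L. Hu. Active tolerant testing. *COLT*, 2018.
- D. Bolya, R. Mittapalli, J. Hoffman. Scalable diverse model selection for accessible transfer learning. arXiv:2111.06977, 2021.
- T. T. Cai, H. Pu. Transfer learning for nonparametric regression: non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika* 101, 2014.
- S. S. Du, J. Koushik, A. Singh, B. Póczos. Hypothesis transfer learning via transformation functions. *NIPS*, 2017. arXiv:1612.01020.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
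- Z. Gao, Y. Han. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *NeurIPS*, 2020.
- A. Goldenshluger, A. Juditsky, A. Nemirovski. Hypothesis testing by convex optimization. *Electron. J. Statist.* 9, 2015.
- S. Hanneke, S. Kpotufe, Y. Mahdaviyeh. Limits of model selection under transfer learning. arXiv:2305.00152, 2023.
- Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- G. Kerkyacharian, D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 1996.
- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626, 2018.
- I. Kuzborskij, F. Orabona. Stability and hypothesis transfer learning. *ICML*, 2013.
- H. Lin, M. Reimherr. Smoothness adaptive hypothesis transfer learning. arXiv:2402.14966, 2024.
- S. Minami, K. Fukumizu, Y. Hayashi, R. Yoshida. Transfer learning with affine model transformation. *NeurIPS*, 2023.
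- C. Renggli et al. Which model to transfer? Finding the needle in the growing haystack. arXiv:2010.06402, 2020.
- J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
- J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart. Semiparametric minimax rates. *Electron. J. Statist.* 3, 2009.

## A Proofs

### A.1 Proof of Lemma 1

If $H=V(\chi(y)-u(a))$, then $H_a/H_y=-u'(a)/\chi'(y)$. This gives (3) and determines $\chi'$ up to a constant factor.

Conversely, (3) implies that $H_a/H_y=-u'(a)/\chi'(y)$ for smooth $u,\chi$ with $u'\ne0$ and $\chi'>0$. In the coordinates $(u,\chi)$ the domain is a rectangle and $\partial_uH+\partial_\chi H=0$. Hence $H$ is a function $V$ of $\chi-u$. Restricting to slices with $u$ fixed shows that $V$ is smooth, with $V'=H_y/\chi'>0$. ∎

### A.2 Supporting Lemmas and Proof of Proposition 1

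Let $\star$ minimize $\operatorname{dist}(w_j,W)$. Let $h_\gamma$ be the smallest dyadic number that is at least $h^\gamma$. We use freely that composition with a smooth function maps Hölder balls into Hölder balls.

By Assumption 2, $|\pi_t(x,x')|\le1/(qQ(I))$ when $x$ and $x'$ lie in the same cube $I$, and $\pi_t(x,x')=0$ otherwise. Together with Taylor's theorem, this gives, for $1\le p\le\infty$,
$$\int\pi_t(x,\cdot)^2\,dQ=\pi_t(x,x)\lesssim t^{-d},\qquad\|\Pi_tg\|_p\le\frac{\|g\|_p}{q},\qquad\|\Pi_t^\perp w\|_\infty\lesssim t^\beta\|w\|_{C^\beta}.\tag{4}$$
In particular $\Delta_\star\lesssim\eta$.

In the upper bounds, the labels are split into $O(\log M)$ batches of size $n$. Given an unbiased statistic with variance at most $s^2$, we always take the median of $\lceil8\log(100M^2)\rceil$ independent copies. By the inequalities of Chebyshev and Hoeffding, $M^2$ such medians are all within their respective $2s$ of their means with probability at least $0.99$.

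**Lemma 2.** *Let $p\in\{2,4,8\}$ and $nt^d\ge1$. The fit $g_j$ at bandwidth $t$ is bounded by a constant, and*
$$\big(\mathbf E\|g_j-f\|_p^p\big)^{1/p}\lesssim\|\Pi_t^\perp w_j\|_p+(nt^d)^{-1/2}.$$

*Proof.* Boundedness follows from $|\hat b_j|\le2B$. Put $b^\circ=\Pi_tw_j$, so $|b^\circ|\le B$, and put $D=\tilde b-b^\circ$. Let $Q_I$ be $Q$ conditioned on a cube $I$. Assumption 2, strong monotonicity and (1) give
$$\sup_ID^2\lesssim\int D\,\big[G(f_j,\tilde b)-G(f_j,b^\circ)\big]dQ_I=\int D\,\big[\hat y-\Pi_tf+f-G(f_j,b^\circ)\big]dQ_I .$$
Since $f=G(f_j,w_j)$,
$$\sup_I|D|\lesssim\int\big(|\hat y-\Pi_tf|+|\Pi_t^\perp w_j|\big)\,dQ_I .$$
On a cube where $\tilde b$ is set to zero, $\sup_I|\hat b_j-b^\circ|\le B\le\sup_I|D|$. Jensen's inequality now gives
$$\|g_j-f\|_p\lesssim\|\hat b_j-w_j\|_p\lesssim\|\hat y-\Pi_tf\|_p+\|\Pi_t^\perp w_j\|_p.$$
For each $x$, the summands of $\hat y(x)$ have mean $\Pi_tf(x)$, and both their size and their variance are $\lesssim t^{-d}$. Rosenthal's inequality gives $\mathbf E|\hat y(x)-\Pi_tf(x)|^p\lesssim(nt^d)^{-p/2}$. ∎

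*Proof of Proposition 1.* Apply Lemma 2 with $p=2$ and $t=h$. The second claim follows from $|G(f_j,b)-f|\gtrsim|b-w_j|$. ∎

**Lemma 3.** *Let $p\in\{4,8\}$ and $n\ge\max(\varepsilon^{-2},m^{2/p})$. Fit every candidate at bandwidth $h_{2/p}$. From $O(\log M)$ further batches one can compute numbers $\ell_j\ge0$ such that, with probability at least $0.98$,*
$$\ell_\star\lesssim\eta,\qquad\|g_j-f\|_p^{p/2}\lesssim\ell_j+\eta\quad\text{for all }j.$$

*Proof.* Put $E_j=\|g_j-f\|_p^{p/2}$. Write $w_\star=w+r$ with $w\in W$ and $\|r\|_2\le\eta$. Since $r$ is bounded, $\|r\|_p^p\lesssim\eta^2$. Also $nh_{2/p}^d\ge\varepsilon^{-4/p}$. Lemma 2 and (4) give $\mathbf EE_\star^2\lesssim\eta^2$, so $E_\star\lesssim\eta$ with probability at least $0.99$.

Condition on the fits. For an ordered pair $(j,k)$ let $D=g_k-g_j$ and $\delta=\|D\|_p$, and suppose $\delta>0$. Estimate $T=\langle D^{p-1},f-g_j\rangle$ by averaging $D(X)^{p-1}(Y-g_j(X))$. Since $D$ is bounded, the variance is $\lesssim\delta^p/n$. So all the medians satisfy $|\hat T-T|\le C\varepsilon\delta^{p/2}$ with probability at least $0.99$.

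Say that $k$ *beats* $j$ if $\hat T>\delta^p/2$. Let $\ell_j$ be the largest $\delta^{p/2}$ over those $k$ that beat $j$, or zero if there are none. Hölder's inequality gives
$$\delta^p-\delta^{p-1}\|f-g_k\|_p\le T\le\delta^{p-1}\|f-g_j\|_p .$$
If $k$ beats $j$, the upper bound yields $\delta^{p/2}\lesssim E_j+\varepsilon$. Hence $\ell_\star\lesssim\eta$. If $k$ does not beat $j$, the lower bound yields $\delta^{p/2}\lesssim E_k+\varepsilon$. Taking $k=\star$, we get $\|g_\star-g_j\|_p^{p/2}\lesssim\ell_j+\eta$ in either case. The triangle inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

Take $n\ge K^{1/2}/\varepsilon^2$, and write $H_j$ for the inverse of $G_j$. Apply Lemma 3 with $p=4$. Let $g$ be the fit with the smallest $\ell_j$, clipped to $J$. On the event of that lemma, $\|g-f\|_4^2\lesssim\eta$. Condition on $g$.

**Linearization.** Define the known functions
$$\gamma_j=\partial_yH_j(f_j,g)\asymp1,\qquad\bar g_j=g-H_j(f_j,g)/\gamma_j .$$
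By Taylor's theorem, $\|w_j-\gamma_j(f-\bar g_j)\|_2\lesssim\|f-g\|_4^2\lesssim\eta$. Let $P_j$ be the orthogonal projection onto $\{b/\gamma_j:b\in S_h\}$, and put $\rho_j=(1-P_j)(f-\bar g_j)$. Then
$$\Delta_j\lesssim\|\rho_j\|_2+\eta,\qquad\|\rho_\star\|_2\lesssim\Delta_\star+\eta\lesssim\eta .\tag{5}$$

**The contrast.** Let $(e_{jl})_l$ be an orthonormal basis of the range of $P_j$. It has $O(K)$ elements. Put $R_j=(1-P_j)\bar g_j$. From two batches form independent signed measures $\nu,\nu'$, each of the form $n^{-1}\sum_iY_i\delta_{X_i}$. Set
$$U_j=\|R_j\|_2^2-\int R_j\,d(\nu+\nu')-\sum_l\int e_{jl}\,d\nu\int e_{jl}\,d\nu' .$$
Then $\mathbf EU_j=\|\rho_j\|_2^2-\|f\|_2^2$. Let $\bar\nu,\bar\nu'$ be the centered measures. Since $R_j+P_jf=f-\rho_j$,
$$U_j-\mathbf EU_j=\int(\rho_j-f)\,d(\bar\nu+\bar\nu')-\sum_l\int e_{jl}\,d\bar\nu\int e_{jl}\,d\bar\nu' .$$
Conditionally on $\nu'$, the last sum has second moment at most $n^{-1}\sum_l(\int e_{jl}\,d\bar\nu')^2$. Its second moment is therefore $O(K/n^2)$. The term containing $f$ cancels in $U_j-U_k$, so
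$$\operatorname{Var}(U_j-U_k)\lesssim\varepsilon^2\big(\|\rho_j\|_2^2+\|\rho_k\|_2^2\big)+\varepsilon^4 .$$
With probability at least $0.99$, all the medians $\hat T_{jk}$ of $U_j-U_k$ satisfy
$$\Big|\hat T_{jk}-\big(\|\rho_j\|_2^2-\|\rho_k\|_2^2\big)\Big|\le\tfrac12\big(\|\rho_j\|_2^2+\|\rho_k\|_2^2\big)+C\varepsilon^2 .$$
Let $\hat\jmath$ minimize $s_j=\max_k\hat T_{jk}$. Then
$$\tfrac12\|\rho_{\hat\jmath}\|_2^2-\tfrac32\|\rho_\star\|_2^2-C\varepsilon^2\le s_{\hat\jmath}\le s_\star\le\tfrac32\|\rho_\star\|_2^2+C\varepsilon^2,$$
and (5) gives $\Delta_{\hat\jmath}\lesssim\eta$. ∎

### A.4 Proof of Theorem 3

Extend $V$ to a smooth bi-Lipschitz diffeomorphism of $\mathbb R$. Both $V$ and $V^{-1}$ preserve distances up to constants and map Hölder balls into Hölder balls. After enlarging $W$ and $\eta$ by constant factors, we may therefore assume $H(a,y)=\chi(y)-u(a)$, provided we prove the stronger conclusion
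$$\operatorname{dist}(w_{\hat\jmath},CW)\lesssim\eta\tag{6}$$
for a constant $C$. This conclusion survives composition with $V$, and by (4) it implies $\Delta_{\hat\jmath}\lesssim\eta$. With $u_j=u(f_j)$ we now have
$$w_j=w_k+u_k-u_j .\tag{7}$$
Below, an empty maximum is zero.

#### Type I

Take $n\ge\varepsilon^{-2}$. If $\chi(y)=y$, let $\mathcal C_j=u_j+W$. If $\chi(y)=\log|y-c|$, let $\mathcal C_j=c\pm e^{u_j}\Omega$, with the sign of $y-c$ on $J$. Here
$$\Omega=\{\omega:\|\omega\|_{C^\beta}\le\lambda',\ \omega\ge1/\lambda'\},$$
with $\lambda'$ large enough that $e^w\in\Omega$ for all $w\in W$. In both cases $\mathcal C_j$ is convex and compact, and $\operatorname{dist}(f,\mathcal C_\star)\lesssim\eta$.

When $d_{jk}=\operatorname{dist}(\mathcal C_j,\mathcal C_k)>0$, take nearest points $p\in\mathcal C_j$ and $p'\in\mathcal C_k$, and put $\psi=(p'-p)/d_{jk}$. The functional $g\mapsto\langle\psi,g-p\rangle$ is at most $0$ on $\mathcal C_j$ and at least $d_{jk}$ on $\mathcal C_k$. Estimate its value at $f$ by averaging $\psi(X)(Y-p(X))$. The variance is $O(1/n)$.

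Let $\hat T_{jk}$ be the median, and let $\hat\jmath$ minimize $s_j=\max_k(\hat T_{jk})_+$. With probability at least $0.99$, we have $s_\star\lesssim\eta$ and $d_{j\star}\lesssim s_j+\eta$ for all $j$. Hence $d_{\hat\jmath\star}\lesssim\eta$. The function $\chi$ is Lipschitz on the range of the sets $\mathcal C_j$. Applying it to the two nearest points gives $\operatorname{dist}(u_\star-u_{\hat\jmath},CW)\lesssim\eta$. Now (7) gives (6).

#### Type II

Take $n\ge\varepsilon^{-2}+K^{1/4}/\varepsilon$. Extend $\chi$ to an increasing smooth bi-Lipschitz diffeomorphism of $\mathbb R$, and use this extension in the fits. Apply Lemma 3 with $p=8$, and condition on its outcome. We have $\chi(g_j)=u_j+\hat b_j$ with $\hat b_j\in S_{h_{1/4}}$.

**Step 1: a polynomial surrogate for $w_j$.** Fix $j$ and put
$$\tau=\tau_j=\operatorname{dist}(w_j,3W),\qquad\delta=\delta_j=\|g_j-f\|_8^4+\varepsilon,$$
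$$e=w_j-\hat b_j=\chi(f)-\chi(g_j),\qquad z=\chi'(g_j)(f-g_j).$$
Both $e$ and $z$ are bounded and have $L_8$ norm $\lesssim\delta^{1/4}$. Taylor's theorem gives
$$e=z+k_2z^2+k_3z^3+O(z^4),\qquad k_i=\frac{\chi^{(i)}(g_j)}{i!\,\chi'(g_j)^i}.$$
The functions $k_2,k_3$ are known and bounded. Let $\Lambda_2=\Pi_{h_{1/2}}$, $\Lambda_3=\Pi_{h_{3/8}}$ and $z_i=\Lambda_iz$. Define
$$\Phi_j=z+k_2(2zz_2-z_2^2)+k_3(3zz_3^2-2z_3^3).$$
We claim that
$$\|w_j-\hat b_j-\Phi_j\|_2\le\tfrac12\tau_j+C\delta_j .\tag{8}$$

Expanding shows that $e-\Phi_j=k_2(z-z_2)^2+k_3(z-z_3)^2(z+2z_3)+O(z^4)$. By Hölder's inequality and (4),
$$\|e-\Phi_j\|_2\lesssim\|z-z_2\|_4^2+\delta^{1/4}\|z-z_3\|_{16/3}^2+\delta .\tag{9}$$
Choose $w'\in3W$ with $\|w_j-w'\|_2=\tau$. Since $\Lambda_i\hat b_j=\hat b_j$,
$$z-z_i=\Lambda_i^\perp(z-e)+\Lambda_i^\perp w'+r_i,\qquad r_i=\Lambda_i^\perp(w_j-w')=\Lambda_i^\perp e-\Lambda_i^\perp w' .$$
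We bound the three terms.

- We have $|z-e|\lesssim z^2\lesssim|z|^{3/2}$. So $\|z-e\|_4\lesssim\delta^{1/2}$ and $\|z-e\|_{16/3}\lesssim\delta^{3/8}$.
- By (4), $\|\Lambda_2^\perp w'\|_\infty\lesssim\delta^{1/2}$ and $\|\Lambda_3^\perp w'\|_\infty\lesssim\delta^{3/8}$.
- The two expressions for $r_i$ give $\|r_i\|_2\le\tau$ and $\|r_i\|_8\lesssim\delta^{1/4}$. Interpolation gives $\|r_2\|_4\lesssim\tau^{1/3}\delta^{1/6}$ and $\|r_3\|_{16/3}\lesssim\tau^{1/6}\delta^{5/24}$.

The right side of (9) is thus $\lesssim\delta+\tau^{2/3}\delta^{1/3}+\tau^{1/3}\delta^{2/3}$. Young's inequality gives (8).

**Step 2: estimating the surrogate.** Let $\psi$ be a known function with $\|\psi\|_2=1$. We construct an unbiased estimate of $\langle\psi,\Phi_j\rangle$ with variance $\lesssim\varepsilon^2$.

Put $Z=\chi'(g_j(X))(Y-g_j(X))$. It is bounded and has conditional mean $z(X)$. From three batches form independent measures $\mu,\mu',\mu''$, each of the form $n^{-1}\sum_iZ_i\delta_{X_i}$. For any fixed $F$, the integral $\int F\,d\mu$ has mean $\langle F,z\rangle$ and variance $\lesssim\|F\|_2^2/n$.

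Integrate the kernel of $\Lambda_i$ against $\mu'$ and $\mu''$ to obtain functions $\hat z_i'$ and $\hat z_i''$. They have mean $z_i$. By (4), their pointwise second moments are $\lesssim1+K^{1/2}/n$ for $i=2$, and $\lesssim1+K^{3/8}/n$ for $i=3$. Our estimate is $\int\Psi\,d\mu$, where
$$\Psi=\psi+(2-\Lambda_2)(\psi k_2\hat z_2')+(3-2\Lambda_3)(\psi k_3\hat z_3'\hat z_3'').$$
It is unbiased, by independence and because each $\Lambda_i$ is self-adjoint. By successive conditioning, its variance is the sum of three terms.

- Given $\mu'$ and $\mu''$, the variance is $\lesssim\|\Psi\|_2^2/n$. This has expectation $\lesssim n^{-1}(1+K^{1/2}/n+K^{3/4}/n^2)$.
- The mean given $\mu'$ and $\mu''$ is $\langle\psi,z\rangle+\int F\,d\mu'$, where
$$F=\Lambda_2\big(\psi k_2(2z-z_2)\big)+\Lambda_3\big(\psi k_3(3z-2z_3)\hat z_3''\big).$$
Its variance given $\mu''$ has expectation $\lesssim n^{-1}(1+K^{3/8}/n)$.
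- The mean given $\mu''$ is a constant plus $\int\Lambda_3\big(\psi k_3(3z-2z_3)z_3\big)\,d\mu''$. Its variance is $\lesssim1/n$.

The total is $\lesssim1/n+K^{1/2}/n^2+K^{3/4}/n^3\lesssim\varepsilon^2$.

**Step 3: the contrast.** Put $d_{jk}=\operatorname{dist}(u_k-u_j,2W)$. By (7), $\tau_j\le d_{j\star}+\eta$. When $d_{jk}>0$, let $\psi$ be the normalized residual of the projection of $u_k-u_j$ onto $2W$. Put $S=\max_{w\in W}\langle\psi,w\rangle$. The optimality condition for the projection gives
$$\langle\psi,u_k-u_j\rangle=d_{jk}+2S .$$
Let $T_{jk}=\langle\psi,w_j\rangle-S$. Since $W$ is symmetric, $|\langle\psi,w_\star\rangle|\le S+\eta$. With (7), this gives
$$T_{\star k}\le\eta,\qquad T_{j\star}\ge d_{j\star}-\eta\ge\tau_j-2\eta .$$

Let $\hat T_{jk}$ be the median estimate of $\langle\psi,\hat b_j+\Phi_j\rangle-S$ from Step 2. By (8) and Lemma 3, with overall probability at least $0.97$, we have $\ell_\star\lesssim\eta$ and
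$$|\hat T_{jk}-T_{jk}|\le\tfrac12\tau_j+C(\ell_j+\eta)\quad\text{whenever }d_{jk}>0 .$$
Let $\hat\jmath$ minimize $s_j=\ell_j+\max_k(\hat T_{jk})_+$. Since $\tau_\star\le\eta$, we have $s_\star\lesssim\eta$. If $d_{j\star}=0$, then $\tau_j\le\eta$. Otherwise $\hat T_{j\star}\ge\tau_j/2-C(\ell_j+\eta)$. In both cases $\tau_j\lesssim s_j+\eta$. Therefore $\tau_{\hat\jmath}\lesssim\eta$, which is (6). ∎

### A.5 Proof of Theorem 4

Here $n$ is the total number of labels, $Q$ is uniform, and $Y\in\{-1,1\}$ has conditional mean $f$.

Fix a nonzero $C^\infty$ bump with values in $[0,1]$, compactly supported in $(0,1)^d$ and invariant under $x_1\mapsto1-x_1$. For dyadic $t\ge2h$, let $\omega$ consist of one rescaled copy of the bump in each cube of side $t$. Let $\sigma$ be constant on these cubes, with independent uniform signs. Put
$$\theta=c_0t^\beta\omega,\qquad\iota(x)=\sin(2\pi x_1/h),\qquad\zeta=c_1h^\alpha .$$
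Then $\|\sigma\theta\|_{C^\beta}\lesssim c_0$ and $\|\zeta\iota\|_{C^\alpha}\lesssim1$. We choose, in this order, $c_0$ small, $c_1$ small, a power of two $L$ large, and $h$ small. Only the constants in the final sample size bounds depend on $c_1$ and $L$.

**Lemma 4.** *If $t/h$ is large enough, then $\operatorname{dist}(F\iota,S_h)\gtrsim\|F\|_2$ for $F\in\{\sigma\theta,\ \omega\theta,\ \theta^2\}$.*

*Proof.* Let $\bar F$ average $F$ over cubes of side $h$. Then $\|F-\bar F\|_\infty\lesssim(h/t)\|F\|_2$. Also $\operatorname{dist}(\bar F\iota,S_h)=c\|\bar F\|_2$, where $c>0$ is the distance in $L_2([0,1]^d)$ from $\sin2\pi x_1$ to the polynomials of degree less than $\beta$. The triangle inequality finishes the proof. ∎

**Lemma 5.** *Let $f=f_0+\sigma s$ take values in $J$, where $f_0$ and $s$ are fixed and $|s|\lesssim t^\beta$. If $n\le ct^{-2\beta-d/2}$ with $c$ small, the mixture law of the sample is within $1/10$ in total variation of its law under $f_0$.*

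*Proof.* For each cube $I$ of side $t$, put $\gamma_I=\int_Is^2/(1-f_0^2)\lesssim t^{2\beta+d}$. With $\sigma'$ an independent copy of $\sigma$, one plus the chi-square divergence equals
$$\mathbf E\Big(1+\sum_I\sigma_I\sigma_I'\gamma_I\Big)^n\le\prod_I\cosh(n\gamma_I)\le\exp\big(Cn^2t^{4\beta+d}\big).\qquad∎$$

In (b) and (c) we construct two fixed hypotheses and two priors. Under prior $j$, always $w_j\in W$, so $\eta=\varepsilon$, while the other candidate has $\Delta>\kappa\varepsilon$. A selector with success probability $3/4$ would force the two sample laws to be at total variation distance at least $1/2$. For $M>2$, repeat a candidate.

Since $H_a\ne0$, near any interior point of $A\times J$ there is a smooth function $a(y,b)$ with $H(a(y,b),y)=b$.

**Part (a).** Fix an interior point $(a_0,y_0)$ and put $b=H(a_0,y_0)$. Let $\iota_j=\sin(2\pi(R+j)x_1/h)$. These functions are orthogonal. By the Riemann–Lebesgue lemma, we can choose the integer $R$ so large that $\operatorname{dist}(\iota_k-\iota_j,S_h)\ge1/2$ for all $j\ne k$.

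Take the hypotheses $f_j=a(y_0+L\varepsilon\iota_j,b)$, and in instance $k$ let $f=y_0+L\varepsilon\iota_k$. Then $w_k=b\in W$, and
$$w_j=b+H_y(a_0,y_0)L\varepsilon(\iota_k-\iota_j)+O(L^2\varepsilon^2).$$
For large $L$ and small $h$, only $k$ satisfies (2). The pairwise Kullback–Leibler divergences are $\lesssim nL^2\varepsilon^2$. Fano's inequality for $M\ge4$, and Pinsker's inequality for $M<4$, give the claim.

**Part (b).** Let $\varrho=(1/\chi')'=(\varphi''/\varphi')\circ\chi$. In Type II there is an interior point $y_0$ with $\varrho'(y_0)\ne0$. Fix an interior $a_0$, and put
$$b=H(a_0,y_0),\qquad y(x)=y_0+\zeta\iota(x),\qquad t=Lh_{(1-\alpha/\beta)/2}.$$

Under prior 1, let $f=\varphi(\chi(y)+\sigma\theta)$. This has the form $f_0+\sigma s$, with $|s|\lesssim t^\beta$ and
$$f_0=\tfrac12\big[\varphi(\chi(y)+\theta)+\varphi(\chi(y)-\theta)\big].$$
Under prior 2, let $f=f_0$. The hypotheses are $f_1=a(y,b)$ and $f_2=a(f_0,b)$. They have bounded $C^\alpha$ norms, and
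$$D:=u(f_2)-u(f_1)=\chi(f_0)-\chi(y)=\tfrac12\varrho(y)\theta^2+O(\theta^4).$$
Under prior 1,
$$w_1=V(v(b)+\sigma\theta)\in W,\qquad w_2=V(v(b)+\sigma\theta-D).$$
Under prior 2,
$$w_2=b\in W,\qquad w_1=V(v(b)+D).$$
Expand $\varrho(y)$ around $y_0$. In each case the auxiliary function of the wrong candidate is a function of bounded $C^\beta$ norm plus
$$\pm\tfrac12V'(v(b))\,\varrho'(y_0)\,\zeta\theta^2\iota+O\big(\zeta^2t^{2\beta}+\zeta t^{3\beta}+t^{4\beta}\big).$$
Since $\alpha<\beta/2$, we have $t^{2\beta}=o(\zeta)$ as $h\to0$. Lemma 4 and (4) give $\Delta\ge c\zeta t^{2\beta}-C\varepsilon$. This exceeds $\kappa\varepsilon$ for large $L$, because $\zeta t^{2\beta}\ge c_1L^{2\beta}\varepsilon$. Lemma 5 now shows that
$$n\gtrsim t^{-2\beta-d/2}\asymp\varepsilon^{-(1-\alpha/\beta)(1+d/(4\beta))}$$
is necessary.

**Part (c).** Choose an interior point at which (3) fails. On a small rectangle around the corresponding pair $(y,b)$, define
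$$\xi(y,b)=\frac1{H_y(a(y,b),y)}=G_b(a(y,b),b).$$
Suppose that $\xi(y,b_1)/\xi(y,b_2)$ were constant in $y$ for all $b_1,b_2$. Then $\xi(y,b)=v'(b)/\chi'(y)$ for smooth increasing functions $v,\chi$. Hence $\partial_y[v(H(a,y))-\chi(y)]=0$, and so $v(H)=\chi(y)-u(a)$ near the chosen point. This implies (3) there, a contradiction.

There are therefore $b_1,b_2,y_0$ such that $\varrho_{jk}=\xi(\cdot,b_j)/\xi(\cdot,b_k)$ has nonzero derivative at $y_0$ whenever $\{j,k\}=\{1,2\}$. Put $y(x)=y_0+\zeta\iota(x)$ and $t=Lh_{1-\alpha/\beta}$. Define the hypothesis $f_j$ by
$$G(f_j,b_j+\theta)+G(f_j,b_j-\theta)=2y .$$
Since $G_a\ne0$, the implicit function theorem gives a solution near $a(y,b_j)$ that is smooth in $(y,\theta)$ and even in $\theta$. Thus $f_j=a(y,b_j)+O(\theta^2)$, and $f_j$ has bounded $C^\alpha$ norm.

Under prior $j$, let $f=G(f_j,b_j+\sigma\theta)$, so that $w_j=b_j+\sigma\theta\in W$. By construction,
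$$f=y+\sigma s_j,\qquad s_j=\xi(y,b_j)\theta+O(\theta^2),$$
where $s_j$ does not depend on $\sigma$. For $k\ne j$,
$$\begin{aligned}w_k&=b_k+\varrho_{jk}(y)\sigma\theta+O(\theta^2)\\&=\big[b_k+\varrho_{jk}(y_0)\sigma\theta\big]+\varrho_{jk}'(y_0)\,\zeta\sigma\theta\iota+O(\zeta^2t^\beta+t^{2\beta}).\end{aligned}$$
The bracket has bounded $C^\beta$ norm, and $t^\beta=o(\zeta)$. Lemma 4 and (4) give $\Delta_k\ge c\zeta t^\beta-C\varepsilon$, which exceeds $\kappa\varepsilon$ for large $L$.

Both priors are centered at the same function $y$. Applying Lemma 5 to each shows that
$$n\gtrsim t^{-2\beta-d/2}\asymp\varepsilon^{-(1-\alpha/\beta)(2+d/(2\beta))}$$
is necessary. ∎

### A.6 Proof of Theorem 5

**Part (a).** Pool the labeled and unlabeled covariates. Let $n_u$ be the size of the pool and $\hat Q$ its empirical law. Run the selector with $\hat Q$ in place of $Q$.

For the analysis, draw the pool first, then draw $N$ indices from it with replacement, and label each draw independently. Given the pool, this is an i.i.d. sample with design $\hat Q$. The indices are distinct except with probability $N^2/n_u\le0.01$. Conditionally on being distinct, they reproduce the actual experiment.

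There are at most $2K$ dyadic cubes of side at least $h$. By the inequalities of Chernoff and Hoeffding, with probability at least $0.99$ the following hold in all of them.

- $\hat Q(I)/Q(I)\in[1/2,2]$.
- For each $j$, take any two functions among $w_j$ and the monomials of degree less than $\beta$ rescaled to $I$. The means of their product under $\hat Q_I$ and $Q_I$ differ by at most $c\varepsilon^2$.

For small $c$, it follows that $\hat Q$ satisfies Assumption 2 with $q/2$. The $\hat Q$-projection $b$ of $w_j$ onto $S_h$ is then bounded, so its rescaled coefficients are bounded. Summing over cubes of side $h$ gives
$$\Delta_j^2\le\|w_j-b\|_{L_2(Q)}^2\le2\|w_j-b\|_{L_2(\hat Q)}^2+C\varepsilon^2 .$$
Finally, by Markov's inequality, the $L_2(\hat Q)$ distance from $w_\star$ to $W$ is at most $10\eta$ with probability at least $0.99$. Theorems 2 and 3 applied to $\hat Q$ give the claim, with total failure probability below $0.1$.

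**Part (b).** Use the notation of A.5, with $t=Lh$, an interior point $(a_0,y_0)$ and $b=H(a_0,y_0)$. Under both priors, let $X$ have density $1+\frac12\sigma\omega\iota$. In each cube of side $t$, $\omega$ is even and $\iota$ is odd under reflection of $x_1$. So every such cube has probability $t^d$, whatever $\sigma$ is.

Under prior 1, let $f=y_0+\sigma\theta$. Under prior 2, let $f=f_0:=y_0+\frac12\omega\theta\iota$. The hypotheses are $f_1=a_0$ and $f_2=a(f_0,b)$.

Under prior $j$ we have $w_j\in W$. The other auxiliary function is a function of bounded $C^\beta$ norm plus
$$\pm\tfrac12H_y(a_0,y_0)\,\omega\theta\iota+O(t^{2\beta}).$$
The density changes distances only by a constant factor. By Lemma 4, the wrong candidate has $\Delta>\kappa\varepsilon$ for large $L$ and small $h$.

Condition on which cube contains each sample point. This assignment has the same law under both priors and is independent of $\sigma$. Given it, the cubes are independent.

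In a cube with one point, the density of $(X,Y)$ with respect to the uniform law is
$$\mathbf E_\sigma\big[(1+\tfrac12\sigma\omega\iota)(1+Yf)\big]=1+Yf_0$$
under both priors. Such cubes contribute no divergence. A cube with $k\ge2$ points contributes $\lesssim kt^{2\beta}$ to the Kullback–Leibler divergence, by conditioning on $\sigma$ and using convexity. The expected number of points that share a cube is at most $n^2t^d$. The total divergence is therefore $\lesssim n^2t^{2\beta+d}$. Pinsker's inequality shows that $n\gtrsim t^{-\beta-d/2}\asymp\varepsilon^{-1-d/(2\beta)}$ is necessary. ∎

### A.7 Proof of Corollary 1

Write $g$ for the single source hypothesis. For (a), apply the Type I bound of Theorem 3 to the offset transformation with hypotheses $sg$, or to the scale transformation with hypotheses $g+s$.

The upper bound in (b) is Theorem 2. For the lower bound, use A.5 with $\alpha=0$ and $t=Lh$, and take $g=y_0+\zeta\iota$ for an interior point $y_0$. The two auxiliary functions are $f-g$ and $f/g$.

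- Under prior 1, let $f=g+\sigma\theta$. They equal $\sigma\theta\in W$ and $1+\sigma\theta/g$.
- Under prior 2, let $f=g(1+\sigma\theta)$. They equal $\sigma\theta g$ and $1+\sigma\theta\in W$.

This is the situation of Theorem 4(c), with $\varrho_{12}(y)=1/y$, $\varrho_{21}(y)=y$ and both priors centered at $g$. Lemmas 4 and 5 give $n\gtrsim\varepsilon^{-2-d/(2\beta)}$. ∎
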